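# Spurious Maxima of the Adaptive Quadrature Likelihood for Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many adaptive quadrature points are needed for the global maximizer of an approximate mixed model likelihood to be consistent. We answer this for logistic and Poisson random intercept models in which a small fraction $\varepsilon$ of the groups record an event. With any fixed number of points, the estimated variance diverges, and the fitted fraction of groups with an event tends to an explicit constant unrelated to the data. For the Laplace approximation this constant is 15.9%. With a growing number of points, there is a sharp threshold at $c_m\log(1/\varepsilon)$, where $c_m\in(1.56,2.7)$ solves an explicit variational problem. Above the threshold the estimator is consistent. Below it, the estimator diverges at some event rate within a bounded factor of $\varepsilon$, even when the log-likelihood error near the true parameter is smaller than every power of the sample size.

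## 1 Introduction

Generalized linear mixed models are commonly fit by maximizing an adaptive Gauss–Hermite quadrature (AQ) approximation to the marginal likelihood (Liu and Pierce, 1994; Pinheiro and Bates, 1995). Stringer and Bilodeau (2022) bound its error on a ball around the true parameter. For $M$ groups of size $m$, they recommend using at least
$$k(M,m)=\lceil (3/2)\log_m(M)-2\rceil$$
points. However, the estimator is defined by maximizing over the whole parameter space. AQ gives each possible outcome its own nodes, so the approximate probabilities can sum to more than one, and a distant parameter value can then outscore the truth. How many points are needed before the highest peak is the right one?

Existing guarantees do not settle this. They assume uniform accuracy of the approximate likelihood or score (Bianconcini, 2014; Ogden, 2017; Griebel et al., 2019), or that the maximizer lies in a given neighbourhood (Bilodeau et al., 2026). Joe (2008) found numerically that the Laplace approximation is more biased for counts concentrated near zero.

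Two recent papers are closest to ours. Hernández (2026, Appendix M) observes that for groups of size one the Laplace probabilities do not form a distribution, and that mostly zero responses drive the fit towards a large variance and a very negative intercept. Nicosia (2026) proves that AQ can be locally accurate and still inconsistent, using a limit in which the quadrature rule becomes a lattice sum. That result needs the curvature at the mode to vanish, which, as he notes, cannot happen in logistic or Poisson random intercept models. Lattice sums also appear in our proofs, but they arise far in the tail of a strongly log-concave integrand.

We show that these two standard models have spurious global maxima when events are rare. Theorem 1 locates the maximum for every fixed number of points. Theorem 2 determines, with its exact leading constant, the number of points that guarantees consistency. One consequence is that $k(M,m)$ points do not guarantee consistency for any $m\ge7$. Another is the following asymptotic rule for these models.

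> If only $M_+\ll M$ groups record an event, use at least $2.7\log(M/M_+)$ adaptive quadrature points, whatever the group size.

## 2 Preliminaries

### 2.1 Random Intercept Models with Rare Events

Each of $M$ independent groups has $m\ge2$ binary responses. They are conditionally independent with logit $\beta+\sigma Z_i$, where $Z_i\sim \mathrm N(0,1)$. Put $b=\beta+\log m$ and $\theta=(b,\sigma)\in\mathbb R\times[0,\infty)$. The group total $S_i$ is sufficient, and it equals $s$ with probability
$$p_s(\theta)=\alpha_s\int x^sF(x)\,\phi(z)\,dz,\qquad x=e^{b+\sigma z}, \tag{1}$$
where $F(x)=(1+x/m)^{-m}$ and $\alpha_s=\binom ms m^{-s}$. Here $\phi$ is the standard normal density, and $\Phi$ denotes both its law and its distribution function.

We also allow $m=\infty$, meaning $F(x)=e^{-x}$ and $\alpha_s=1/s!$. This case covers Poisson responses with a log link and any common group size.

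Write $\lambda=e^{b+\sigma^2/2}$. The true standard deviation $\sigma^*\ge0$ and the index $m$ are fixed, while the true intercept $b^*$ depends on $M$. With $\varepsilon=\lambda(\theta^*)$, we assume throughout that
$$\varepsilon\to0,\qquad M\varepsilon^2\to\infty, \tag{2}$$
and we set $L=\log(1/\varepsilon)$. The fraction of groups with an event is asymptotic to $\varepsilon$. The second condition says that the number of groups with two events diverges.

### 2.2 Adaptive Gauss–Hermite Quadrature

Let $z_1<\dots<z_k$ and $w_1,\dots,w_k$ be the nodes and weights of the Gauss rule $Q_k$ for $\Phi$, and put $\omega_j=w_j/\phi(z_j)$. For an integrand $f$ with mode $\mu$ and curvature $H=-(\log f)''(\mu)$, AQ returns
$$H^{-1/2}\sum_{j=1}^k\omega_jf(\mu+z_j/\sqrt H).$$
The case $k=1$ is the Laplace approximation.

Let $\tilde p_s$ be the AQ approximation to (1). The exact and approximate likelihoods are $\pi=\prod_ip_{S_i}$ and $\tilde\pi=\prod_i\tilde p_{S_i}$. We write $\hat\theta$ and $\tilde\theta=(\tilde b,\tilde\sigma)$ for any measurable choices of their global maximizers. These exist with probability tending to one (Appendix A.2).

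## 3 Theoretical Results

### 3.1 A Fixed Number of Points

**Theorem 1.** *Fix $k\ge1$, and let $t_k=\big(z_k+\sqrt{z_k^2+4}\big)/2$, where $z_k$ is the largest node. Then, in probability,*
$$\tilde\sigma/L\to t_k,\qquad \tilde b/L\to-t_k^2,\qquad 1-p_0(\tilde\theta)\to\Phi(-t_k).$$

The true fraction of groups with an event tends to zero, while the fraction implied by the fitted model tends to the following limits.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $t_k$ | 1 | 1.618 | 2.189 | 2.704 | 3.172 |
| $\Phi(-t_k)$ | 15.9% | 5.3% | 1.4% | 0.34% | 0.08% |

**Remark 1.** The limits do not depend on $m$ or $\sigma^*$. They hold even when the groups are homogeneous. ◁

### 3.2 The Threshold for Consistency

For $0<a<1$, $v\in\mathbb R$ and $h>0$, define
$$T(a,v,h)=h\sum_{n\in\mathbb Z}e^{-a(v+nh)}\{1-F(e^{v+nh})\},\qquad \mathcal M_1(a)=\int_0^\infty x^{-a}F(x)\,dx,$$
and
$$d_m=\inf\{ah:\ T(a,v,h)\le\mathcal M_1(a)\text{ for some }v\},\qquad c_m=\frac12+\frac{2\pi^2}{d_m^2}.$$

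**Theorem 2.** *For every $m\in\{2,3,\dots,\infty\}$, we have $1.56<c_m<2.7$, and $\hat\theta-\theta^*\to0$ in probability. Suppose that $k=k_M$ satisfies $k/L\to c\in[0,\infty]$.*

*(a) If $c>c_m$, then $\tilde\theta-\theta^*\to0$ in probability.*

*(b) If $c<c_m$, there is a bounded deterministic sequence $\kappa_M$ such that $\tilde\sigma\to\infty$ in probability when the true intercept is $b^*+\kappa_M$.*

*(c) If $c\le1/2$, then (b) holds with $\kappa_M=0$.*

Thus $c_m$ is the exact threshold for consistency that is uniform over bounded changes of the true intercept. Rough numerical evaluation suggests $c_2\approx2.2$ and $c_\infty\approx1.6$; only the bounds in the theorem are proved and used.

The mechanism is as follows. When $\sigma$ is large, the conditional probability of no event drops abruptly from one to zero at $z=t:=-b/\sigma$. For a group with one event, the integrand is concentrated at this drop, and AQ adapts to it. For a group with no event, the mode stays near zero, and AQ does not adapt to the drop at all.

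On the scale of the linear predictor, the nodes near the drop form a lattice with some spacing $h$. With $a=t/\sigma$, the approximations $1-\tilde p_0$ and $\tilde p_1$ are proportional to $T$ and $\mathcal M_1$. If the lattice is coarse enough, placing the drop between two nodes makes $\tilde p_0+\tilde p_1>1$.

### 3.3 Local Accuracy

The failure is not visible near the true parameter.

**Proposition 1.** *Suppose that $k/L\to c>0$ and $\log M=O(L)$. For all fixed $\delta,N>0$,*
$$\sup_{\|\theta-\theta^*\|\le\delta}|\log\tilde\pi(\theta)-\log\pi(\theta)|=o_p(M^{-N}).$$

**Remark 2.** If also $c>c_m$, it follows that $\tilde\theta$ maximizes the exact log-likelihood to within $o_p(M^{-N})$. The proof of Theorem 2(a) is pathwise, so it also covers the data-dependent choice $k=\lceil2.7\log(M/M_+)\rceil$. ◁

## 4 Comparison with the Recommendation $k(M,m)$

**Corollary 1.** *Fit the binary model with $k=k(M,m)$. If $m\in\{2,3\}$, then $\tilde\theta-\theta^*\to0$ in probability whenever (2) holds. If $m\ge7$, there are event rates satisfying (2) at which $\hat\theta$ is consistent and Proposition 1 applies, but $\tilde\sigma\to\infty$ in probability.*

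*Proof.* Condition (2) gives $\log M\ge2L$ eventually. For $m\le3$, it follows that $\liminf k/L\ge3/\log3>2.7$, and Theorem 2(a) applies along subsequences. For $m\ge7$, take $\varepsilon=M^{-0.499}$. Then $0<c\le1.5/(0.499\log7)<1.56$, and Theorem 2(b) applies. □

This does not contradict the error bound of Stringer and Bilodeau (2022), which concerns a fixed parameter and growing groups. It shows that their rule needs a second requirement when events are rare. For Poisson responses, Theorem 1 holds even if the groups are so large that their rule allows the Laplace approximation.

## 5 An Example

Consider 20,000 Poisson group totals consisting of 19,801 zeros, 198 ones and a single two. The homogeneous model with mean 0.01 fits almost perfectly. Its log-likelihood is $-1121.7$, which agrees to this precision with that of the saturated multinomial model.

At $(b,\sigma)=(-8,7)$, the Laplace approximation gives
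$$\tilde p_0\approx0.9917,\qquad\tilde p_1\approx0.0299,\qquad\tilde p_2\approx0.0133.$$
The approximate log-likelihood is about $-865$, more than 250 above what any probability model can attain. Under this parameter value about 15% of groups would have an event, against the 1% observed.

## 6 Discussion

With rare events, the number of points needed for consistency is governed by the behaviour of AQ at very large variances. Local accuracy is reached well before that number.

Our results concern the global maximizer, and a local optimizer may or may not find it. They are asymptotic on a logarithmic scale, so finite-sample corrections may matter. We have not treated covariates or unequal group sizes. For $1/2<c<c_m$ we prove that some event rates fail, but we do not identify all of them.

## A Auxiliary Results

The letters $C$ and $\gamma$ denote positive constants that do not vary along the sequence under consideration. We write
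$$t=-b/\sigma,\qquad\rho=\phi(t)/\sigma,\qquad\lambda_2=\lambda^2e^{\sigma^2}.$$
We use three classical facts (Szegő, 1975).

- **(G1)** The rule $Q_k$ is symmetric, and $|z_j|<2\sqrt k$.
- **(G2)** For every integer $n\ge0$, $Q_k(z^{2n})\le\Phi(z^{2n})$. Equality holds for $n<k$, and the difference is $k!$ for $n=k$.
- **(G3)** For fixed $\delta>0$, uniformly over $|z_j|\le(2-\delta)\sqrt k$, each of $\omega_j$, $z_{j+1}-z_j$ and $z_j-z_{j-1}$ equals $2\pi(4k-z_j^2)^{-1/2}\{1+O(1/k)\}$.

Fact (G2) comes from the Gauss remainder formula. Fact (G3) comes from Sturm comparison and the Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9).

### A.1 Exponential Moments

For $\mu\in\mathbb R$ and $H\ge1$, let $\Lambda$ be the measure with mass $H^{-1/2}\omega_j$ at $y_j=\mu+z_j/\sqrt H$, and let $\nu=\phi\Lambda$. Every integrand in (1) has $H\ge1$.

**Lemma 1.** *Put $\delta_k(y)=1-e^{-y^2/2}Q_k(e^{yz})$ and $\eta(\tau)=E\,\delta_k(Y_\tau)$, where $Y_\tau\sim\mathrm N((\tau-\mu)\sqrt H,\,H-1)$. Then*
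$$\nu(e^{\tau z})=e^{\tau^2/2}\{1-\eta(\tau)\},\qquad \frac{k!}{(2k)!}y^{2k}e^{-y^2/2}\le\delta_k(y)\le P\{\mathrm{Poisson}(y^2/2)\ge k\}.$$
*Moreover, $\Lambda$ gives mass at most 3 to every unit interval.*

*Proof.* We have $H^{-1/2}\phi(y_j-\tau)=E\,\phi(z_j-Y_\tau)$. Multiplying by $\omega_j$ and summing gives the identity. The bounds follow by expanding $e^{yz}$ and using (G1) and (G2). Finally, $\Lambda\{\phi(\cdot-\tau)\}\le1$ for every $\tau$, and $\phi(1/2)>1/3$. □

Completing the square gives the following identity, which also holds without tildes:
$$\tilde p_s(b,\sigma)=\alpha_se^{sb+s^2\sigma^2/2}\,\tilde p_0(b+s\sigma^2,\sigma). \tag{3}$$
Lemma 1 and the inequality $xF(x)\le\min(x,1)$ give
$$\tilde p_s\le1,\qquad\tilde p_1\le\lambda,\qquad\tilde p_2\le\lambda_2,\qquad\tilde p_1\le e^{-t^2/2}\ \text{ if }0\le t\le\sigma. \tag{4}$$
For the last bound, use $\min(x,1)\le x^{t/\sigma}$.

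From now on $\mu$, $H$, $\nu$ and $\eta$ refer to the integrand with $s=0$, so that $\tilde p_0=\nu(F(x))$. With $\hat x=e^{b+\sigma\mu}$,
$$-\mu=\frac{\sigma\hat x}{1+\hat x/m}\le\sigma e^b,\qquad H-1=\frac{\sigma|\mu|}{1+\hat x/m}\le\sigma^2e^b. \tag{5}$$
The Poisson tail in Lemma 1 is at most $y^2/(2k)$, at most $y^4/8$ if $k\ge2$, and at most $q^{-k}e^{(q-1)y^2/2}$ for every $q>1$. Hence, if $(1+\sigma^4)e^b\to0$, then for fixed $i\ge0$ and $q>1$,
$$\eta(0)\le C(\sigma^2e^b)^{\min(k,2)},\qquad\eta(i\sigma)\le Cq^{-k}e^{(q-1)i^2\sigma^2/2}. \tag{6}$$

We also need a crude lower bound:
$$\log\tilde p_s\ge-Cs^2(1+|b|+\sigma)\qquad(b\le0,\ 1\le s\le m). \tag{7}$$
To prove it, keep only the nodes with $z_j\le0$. By symmetry and Jensen's inequality,
$$\tilde p_0\ge\tfrac12H^{-1/2}e^{-|\mu|}F(\hat x)e^{-\mu^2/2}.$$
At the intercept $b+s\sigma^2$, comparing the mode with $z=-s\sigma$ gives $F(\hat x)e^{-\mu^2/2}\ge e^{-1-s^2\sigma^2/2}$. In particular $|\mu|\le s\sigma+2$. Now (7) follows from (3), $H\le1+\sigma|\mu|$ and $\alpha_s\ge s^{-s}$.

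**Lemma 2.** *Suppose that $\tilde p_0\to1$ along a sequence. If $k$ is constant, then $(1+\sigma^2)e^b\to0$. If $k\to\infty$, then $b+K\sigma\to-\infty$ for every fixed $K$.*

*Proof.* The function $z\mapsto\log F(x)$ is concave and has slope $\mu$ at $z=\mu$. Bounding it by its tangent and using Lemma 1 gives $\tilde p_0\le F(\hat x)e^{-\mu^2/2}$. Hence $\hat x\to0$ and $\mu\to0$.

Also $\eta(0)\le1-\tilde p_0\to0$. By (G1), $\delta_k(y)\ge1/2$ for $|y|\ge5\sqrt k$. Thus $P(|Y_0|\ge5\sqrt k)\to0$, which forces $(H-1)/k\to0$.

If $k$ is constant, (5) now gives $\sigma\mu\to0$ and $\sigma^2\hat x\to0$, which proves the claim. If $k\to\infty$, then $\eta(\tau)\le EY_\tau^2/(2k)\to0$ for every $\tau$, so $\nu\to\Phi$ weakly. The claim follows from
$$1-\tilde p_0\ge\{1-F(e^{b+K\sigma})\}\,\nu([K,\infty)).\qquad\square$$

### A.2 Large Variances

**Lemma 3.** *Let $\sigma\to\infty$ and $t/\sigma\to a\in[0,1)$. If $k$ is constant, then $\tilde p_1/\rho$ tends to a constant $A_k(a)\in(0,\infty)$. If $k\to\infty$, then $\tilde p_1/\rho\to\mathcal M_1(a)$.*

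*Proof.* AQ commutes with affine changes of variable. Substituting $u=\sigma(z-t)$ shows that $\tilde p_1/\rho$ is AQ applied to
$$g(u)=e^uF(e^u)e^{-tu/\sigma-u^2/(2\sigma^2)}.$$
The concave function $\log g$ converges locally uniformly, with two derivatives, to $(1-a)u+\log F(e^u)$. This limit has negative second derivative and tends to $-\infty$ at both ends. So the mode and curvature converge, and $g(u)\le Ce^{-\gamma|u|}$.

This proves the claim for constant $k$. If $k\to\infty$, the nodes with $|z_j|\le\sqrt k$ form a dominated Riemann sum by (G3). The other nodes contribute $O(ke^{-\gamma\sqrt k})$, because $\omega_j\le3$. □

We can now check that $\tilde\theta$ exists. Since $xF(x)\le4\min(x,1/x)$, Lemma 1 gives $\tilde p_1\le Ce^{-|b|/(1+\sigma)}$. Together with Lemma 3 for bounded $t$, this shows that $\tilde p_1\to0$ as $\|\theta\|\to\infty$. By (4) and continuity, $\tilde\pi$ attains its maximum whenever some $S_i=1$. The same argument applies to $\pi$.

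Define
$$\mathcal M_0(\zeta)=-\Gamma(-\zeta)\frac{\Gamma(m+\zeta)}{m^\zeta\,\Gamma(m)},\qquad\mathcal M_1(\zeta)=-\mathcal M_0(\zeta-1)=\frac{m\zeta}{m-1+\zeta}\mathcal M_0(\zeta),$$
taking limits when $m=\infty$. By the beta integral, this extends the earlier definition of $\mathcal M_1$. The moduli of both functions decrease in $|\operatorname{Im}\zeta|$.

Let $R_r(x)=F(x)-\sum_{i<r}F^{(i)}(0)x^i/i!$ for $r\ge0$. Integrating by parts $r$ times gives
$$\int R_r(e^u)e^{-\zeta u}\,du=-\mathcal M_0(\zeta)\qquad(r-1<\operatorname{Re}\zeta<r). \tag{8}$$
By Poisson summation,
$$T(a,v,2\pi/\xi)=\sum_{n\in\mathbb Z}\mathcal M_0(a+in\xi)e^{in\xi v}. \tag{9}$$
We set $T(a,v,0)=\mathcal M_0(a)$.

**Lemma 4.** *Let $\sigma\to\infty$, $t/\sigma\to a\in[0,2]$ and $(4k-t^2)/\sigma^2\to\xi^2$, where $\xi\in(0,\infty]$.*

*(i) With the sum read as zero when $\xi=\infty$,*
$$\tilde p_0-p_0\le\mathbf 1\{t>\sigma\}\,\lambda\eta(\sigma)+\rho\Big\{2\sum_{n\ge1}|\mathcal M_0(a+in\xi)|+o(1)\Big\}.$$

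*(ii) If $0<a<1$ and $\sigma(z_j-t)\to v$ for some choice of nodes, then $(1-\tilde p_0)/\rho\to T(a,v,2\pi/\xi)$.*

*Proof.* We may pass to subsequences, so take $r=\lceil t/\sigma\rceil\in\{0,1,2,3\}$ to be constant. Then
$$\tilde p_0-p_0=\sum_{i<r}\frac{F^{(i)}(0)}{i!}(\nu-\Phi)(x^i)+(\nu-\Phi)(R_r).$$
By Lemma 1, the terms with $i=0,2$ are nonpositive, and the term with $i=1$ equals $\lambda\eta(\sigma)$. The last term equals $\rho\mathcal E$, where
$$\mathcal E=\sum_j\frac{\sigma\omega_j}{\sqrt H}G(u_j)-\int G,\qquad G(u)=R_r(e^u)e^{-tu/\sigma-u^2/(2\sigma^2)},\qquad u_j=\sigma(y_j-t).$$

*Step 1: truncation.* Write $t_-=\max(-t,0)$, which is $o(\sigma)$. Since $|R_r(x)|\le C\min(x^r,x^{r-1})$,
$$|G(u)|\le C\exp\{-t_-|u|/\sigma-u^2/(2\sigma^2)\}.$$
Put $W=\log\sigma$ if $t\ge-\sqrt\sigma$, and $W=1$ otherwise. By the last claim of Lemma 1, the sum in $\mathcal E$ is $O(\sigma)$ even after taking absolute values. For the same reason, the region $|u|>\sigma W/2$ contributes $O(\sigma e^{-W^2/8-t_-W/2})=o(1)$ to both the sum and the integral.

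*Step 2: the nodes.* We claim that $\sqrt H(y-\mu)=t+o(\sigma)$ uniformly on the window $|y-t|\le W$.

If $t\ge1$, this follows from (5), because $e^b\le e^{-\sigma}$. If $t<1$, then $t=o(\sigma)$. The increasing function $z+\sigma x/(1+x/m)$ vanishes at $\mu$, and it is eventually negative at $t-2$ and positive at $t$. Hence $|\mu-t|\le2$ and $H\le1+\sigma(|t|+2)$. This gives $\sqrt H(W+2)=o(\sigma)$ for either choice of $W$, and the claim follows.

The hypotheses give $\limsup t^2/(4k)<1$ and $\sigma^2=O(k)$, so (G3) applies throughout the window. Along a subsequence, the gaps $u_{j+1}-u_j$ converge uniformly there to
$$h=\lim\frac{2\pi}{\xi\sqrt H}\le\frac{2\pi}{\xi},$$
and the $u_j$ nearest zero converges to some $v$.

By (G3), the weights in $\mathcal E$ are the trapezoidal weights multiplied by $1+O(1/k)$. Removing this factor costs $O(\sigma/k)=o(1)$. The error formula for the trapezoidal rule therefore gives
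$$\mathcal E=\int G''P+o(1),$$
where $P(u)=(u-u_j)(u_{j+1}-u)/2$ between consecutive nodes of the window, and $P=0$ elsewhere.

*Step 3: the limit.* On each half-line, $G$ is a constant multiple of $e^{-\kappa|u|-u^2/(2\sigma^2)}$ plus a remainder whose second derivative is $O\{(1+u^2)e^{-|u|}\}$. Here $\kappa=r-t/\sigma\ge0$ on the left, and $\kappa=t/\sigma-r+1\ge0$ on the right.

The exponential has derivative at most $1/|u|$ in modulus, and its second derivative changes sign at most once on the half-line. It follows that $\int_{|u|>K}|G''|\le C/K$ for all $K\ge1$, uniformly along the sequence.

Since $P$ is bounded, local convergence now yields $\mathcal E\to\int G_\infty''P_\infty$, where $G_\infty(u)=R_r(e^u)e^{-au}$. If $h=0$, then $P_\infty=0$. Otherwise, with $\xi'=2\pi/h\ge\xi$,
$$P_\infty(u)=\frac{h^2}{12}-\sum_{n\ne0}\frac{e^{-in\xi'(u-v)}}{(n\xi')^2}.$$
We have $\int G_\infty''=0$. For $y\ne0$, (8) gives $\int G_\infty''e^{-iyu}du=y^2\mathcal M_0(a+iy)$. This extends to $a\in\{r-1,r\}$ because $G_\infty''$ depends continuously on $a\in[r-1,r]$ in $L^1$. Therefore
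$$\mathcal E\to-\sum_{n\ne0}\mathcal M_0(a+in\xi')e^{in\xi'v},$$
which proves (i).

In (ii), we have $r=1$, $\xi'=\xi$ and $\sigma(y_j-z_j)\to0$. Also
$$1-\tilde p_0=\eta(0)+(1-p_0)-\rho\mathcal E.$$
By (6), $\eta(0)=O(\sigma^2e^{-\sigma t})=o(\rho)$. By dominated convergence, $(1-p_0)/\rho\to\mathcal M_0(a)$. Now apply (9). □

### A.3 The Constants

**Lemma 5.** *The function $\underline T(a,h)=\min_vT(a,v,h)$ is strictly decreasing in $h$, and $3\le d_m\le4.3$. Hence $1.56<c_m<2.7$.*

*Proof.* Let $X$ have density $e^{-au}\{1-F(e^u)\}/\mathcal M_0(a)$. By (8) and the product formula for $\Gamma$, $X$ is a constant plus a convergent series of independent, centred multiples of standard exponential variables. Two of the multipliers are $1/a$ and $-1/(1-a)$.

We use the classical self-decomposability of the exponential law. For $0<q<1$, a standard exponential variable has the law of $qE_1+BE_2$, where $E_1,E_2$ are standard exponential, $B$ is Bernoulli$(1-q)$, and all three are independent. Hence $X$ has the law of $qX+X'$, with $X'$ independent of $X$ and of full support modulo $h$. Periodizing the densities gives
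$$T(a,v,h)=E\,T\big(a,(v-X')/q,\,h/q\big).$$
By (9), $T(a,\cdot,h/q)$ is continuous and nonconstant. So $\underline T(a,h)>\underline T(a,h/q)$.

Next, replace $1-F(x)$ by $\min(x,1)$ in the definition of $T(a,-v,h)$. For $0\le v<h$ the result is
$$T^\circ=h\left\{\frac{e^{-(1-a)v}}{1-e^{-(1-a)h}}+\frac{e^{av}}{e^{ah}-1}\right\}\ge T(a,-v,h).$$
At $(a,v,h)=(1/4,\,5.4,\,17.2)$ we have $T^\circ<1.213<\Gamma(3/4)\le\mathcal M_1(1/4)$, where the last step uses $F(x)\ge e^{-x}$. Thus $d_m\le4.3$.

For the lower bound, note that $a(1-a)e^{-au}\min(e^u,1)$ is the density of $E_1/a-E_2/(1-a)$, which is a convolution factor of $X$. Convolution cannot lower the minimum of a periodic function, so $\underline T/\mathcal M_0(a)\ge a(1-a)\min_vT^\circ$.

Put $ah=3$, $r=(1-a)/a$ and $\ell(y)=\log\{\sinh(y/2)/(y/2)\}$. The arithmetic–geometric mean inequality with weights $a$ and $1-a$ gives
$$\log\frac{\underline T}{\mathcal M_0(a)}\ge-\frac{r\ell(3)+\ell(3r)}{1+r}.$$
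Since $\mathcal M_0(a)/\mathcal M_1(a)\ge1+r/2$, it suffices to show that
$$r\ell(3)+\ell(3r)<(1+r)\log(1+r/2)\qquad(r>0).$$
For $r\le1$, use $\ell(y)\le y^2/24$ and $\log(1+r/2)\ge r\log(3/2)$.

For $r\ge1$, use $\ell(3)<0.351$ and $\ell(y)<y/2-\log y$. The difference between the two sides then exceeds
$$(1+r)\log(1+r/2)+\log(3r)-1.851r.$$
This is positive at $r=1$. Its derivative is $\log(1+r/2)+2/\{r(r+2)\}-0.851$, and the first two terms have minimum greater than $0.9$, attained near $r=1.71$. So $\underline T>\mathcal M_1(a)$ when $ah=3$, and by monotonicity whenever $ah\le3$. □

For $0<a<2$, define
$$\mathcal M_2(a)=\int_0^\infty\{1-F(x)-xF(x)\}x^{-a-1}dx.$$
By analytic continuation, this equals $\mathcal M_0(a)-\mathcal M_1(a)=\frac{(m-1)(1-a)}{ma}\mathcal M_1(a)$, with a removable singularity at $a=1$. The integral is infinite at $a=2$.

**Lemma 6.** *If $1\le a<2$, $\xi_0\ge1.45$ and $\xi_1\ge1.76$, then*
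$$2\sum_{n\ge1}\big\{|\mathcal M_0(a+in\xi_0)|+|\mathcal M_1(a+in\xi_1)|\big\}\le0.97\,\mathcal M_2(a).$$

*Proof.* Let $\zeta=a+iy$ with $y^2\ge2$, and put
$$J(x)=\frac{|\Gamma(x+iy)|}{\Gamma(x)}=\prod_{n\ge0}\Big\{1+\frac{y^2}{(x+n)^2}\Big\}^{-1/2}.$$
This increases in $x>0$. Since $(1+2/u^2)^{1/2}\ge(u+1)^2/\{u(u+2)\}$, a telescoping product gives $J(x)\le x/(x+1)$. Hence $\frac m{m-1}J(m-1+a)\le3/2$.

We also have $J(2)^2=(1+y^2)\pi y/\sinh(\pi y)$ and $|1-\zeta|^2|2-\zeta|^2\ge y^2(y^2+1/2)$. Therefore
$$\frac{|\mathcal M_1(\zeta)|}{\mathcal M_2(a)}=\frac m{m-1}J(m-1+a)\,\frac{a(2-a)J(3-a)}{|1-\zeta||2-\zeta|}\le\frac32B(y),$$
where
$$B(y)^2=\frac{\pi(1+y^2)}{y(y^2+1/2)\sinh(\pi y)}.$$
The ratio $|\mathcal M_0(\zeta)/\mathcal M_1(\zeta)|=|(1-1/m)/\zeta+1/m|$ is convex in $1/m\in[0,1/2]$. It is at most $1/\sqrt2$ at both endpoints, and so throughout.

Finally, $B(y)e^{\pi y/2}$ decreases, so $\sum_nB(ny)\le B(y)/(1-e^{-\pi y/2})$. We have $B(1.45)<0.234$ and $B(1.76)<0.128$, so the two sums of $B$ are below $0.262$ and $0.137$. The result follows from $3(0.262/\sqrt2+0.137)<0.97$. □

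## B Proofs of the Main Results

### B.1 Proof of Proposition 1

Let $\sigma$ be bounded and $b=-L+O(1)$. Expand $F$ to order $n$, with remainder $O(x^n)$. By Lemma 1, the remainder integrates to $O(\varepsilon^n)$ under both $\nu$ and $\Phi$. By (6), each polynomial term is integrated with error $O(q^{-k})$, for any fixed $q$. Taking $n$ and $q$ large and using (3), we obtain, uniformly in such $\theta$,
$$\tilde p_s/p_s=1+O(\varepsilon^N)\qquad\text{for all fixed }s\le m\text{ and }N. \tag{10}$$
Also $P(S_i\ge n)=O(\varepsilon^n)$. Since $\log M=O(L)$, the counts are bounded by a constant with probability tending to one. Summing (10) over the groups proves the proposition. □

### B.2 Reduction of the Likelihood

Let $\hat p_s$ be the fraction of groups with $S_i=s$. By (2) and the inequalities of Chebyshev and Markov,
$$\hat p_1/\varepsilon\to1,\qquad\hat p_2/\varepsilon^2\to\alpha_2e^{\sigma^{*2}},\qquad\varepsilon^{-5/2}\sum_{s\ge3}s^2\hat p_s\to0$$
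in probability. By the subsequence criterion for convergence in probability, we may treat these as limits of deterministic sequences. We pass to further subsequences without comment.

The estimator $\tilde\theta$ maximizes
$$\Delta=\sum_{s\le2}\hat p_s\log(\tilde p_s/\hat p_s)+\sum_{s\ge3}\hat p_s\log\tilde p_s.$$
Put $\psi(y)=y-1-\log y\ge0$ and
$$D=\tilde p_0+\tilde p_1-1-\hat p_1\psi(\tilde p_1/\hat p_1)=-(1-\tilde p_0)+\hat p_1\{1+\log(\tilde p_1/\hat p_1)\}.$$
The terms of $\Delta$ with $s\le1$ sum to $D-\hat p_0\psi(\tilde p_0/\hat p_0)+\sum_{s\ge2}\hat p_s$. By (4), for every $\theta$,
$$\Delta\le D+\hat p_2\log(\tilde p_2/\hat p_2)+C\varepsilon^2\le D+C\varepsilon^2L. \tag{11}$$
By (7), if $b\le0$, $|b|+\sigma=O(L)$ and $1-\tilde p_0=O(\varepsilon)$, then
$$\Delta\ge D-C\varepsilon^2L. \tag{12}$$

### B.3 Proof of Theorem 1

First take $\sigma=t_kL$ and $b=-\sigma z_k-L-3\log L$. Then $t\to z_k+1/t_k=t_k$. Every adapted node is at most $z_k$, so (6) gives
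$$1-\tilde p_0\le\eta(0)+e^{b+\sigma z_k}=o(\varepsilon).$$
By Lemma 3, $\tilde p_1\sim p^\circ:=A_k(0)\phi(t_k)/(t_kL)$.

Now evaluate everything at $\tilde\theta$. Comparing with this first point through (11) and (12),
$$-(1-\tilde p_0)/\hat p_1+\log\tilde p_1\ge\log p^\circ-o(1).$$
Hence $\tilde p_1\ge\{1-o(1)\}p^\circ$ and $1-\tilde p_0=O(\varepsilon\log L)$.

By Lemma 2 and (5), $\mu\to0$, $\sigma\mu\to0$ and $H\to1$. So $y_k\to z_k$, and the $\nu$-mass of this node tends to $w_k$. Its contribution to $1-\tilde p_0$ then forces
$$b+\sigma y_k\le-L+o(L). \tag{13}$$
Since $y_k\ge\mu$, we also have $b\le-L+o(L)$.

If $\sigma^2\le-b$, then (4) gives $\tilde p_1\le e^{b/2}$, which is too small. Thus $\sigma\to\infty$ and $0<t<\sigma$. Now (4) gives $t^2=O(\log L)$, so $t/\sigma=t^2/|b|\to0$. Lemma 3 and (13) yield
$$\{1-o(1)\}\frac{\phi(t_k)}{t_k}\le\frac L\sigma\,\phi(t)\le\{1+o(1)\}(t-y_k)\phi(t).$$
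The function $(t-z_k)\phi(t)$ vanishes at infinity and has its unique maximum, equal to $\phi(t_k)/t_k$, at $t=t_k$. Therefore $t\to t_k$ and $L/\sigma\to1/t_k$. The limit of $1-p_0(\tilde\theta)$ follows by dominated convergence. □

### B.4 Proof of Theorem 2

The bounds on $c_m$ are in Lemma 5. Subsequences with bounded $k$ are covered by Theorem 1, so assume $k\to\infty$.

**Preliminary step.** Suppose that $\Delta(\tilde\theta)\ge-o(\varepsilon)$, as we verify in each part below. At $\tilde\theta$, (11) and (4) then give $1-\tilde p_0=O(\varepsilon L)$. Together with Lemma 2, they give
$$\lambda\ge\tilde p_1\ge\varepsilon/3,\qquad b+K\sigma\to-\infty\ \text{ for every }K. \tag{14}$$
In particular, (6) applies. Since $1-F(x)\ge x-3x^2/4$,
$$1-\tilde p_0\ge\lambda-\lambda\eta(\sigma)-3\lambda_2/4. \tag{15}$$

If $\tilde\sigma$ is bounded, this gives $D\le-\{1-o(1)\}\lambda+\hat p_1\{1+\log(\lambda/\hat p_1)\}$, which forces $\lambda\sim\varepsilon$. Moreover, $D\le\lambda\eta(\sigma)+\lambda_2$. Using (6) with $q=7$, we conclude that
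$$\tilde\sigma=O(1)\quad\Longrightarrow\quad\lambda\sim\varepsilon\ \text{ and }\ \Delta(\tilde\theta)\le C(\varepsilon7^{-k}+\varepsilon^2L). \tag{16}$$

**Part (a).** For bounded $\sigma$ and $\lambda\sim\varepsilon$, (10) gives
$$\tilde p_0=1-\lambda+O(\varepsilon^2),\quad\tilde p_1=\lambda+O(\varepsilon^2),\quad\tilde p_2\sim\alpha_2\lambda_2,\quad\sum_{s\le2}\tilde p_s=1+O(\varepsilon^3).$$
With (7), it follows that
$$\Delta=-\sum_{s\le2}\hat p_s\psi(\tilde p_s/\hat p_s)+o(\varepsilon^2).$$
Taking $\sigma=\sigma^*$ and $\lambda=\hat p_1$ shows that
$$\Delta(\tilde\theta)\ge-o(\varepsilon^2). \tag{17}$$
If $\tilde\sigma$ is bounded, then (16) and (17) give $\lambda\sim\varepsilon$ and $\tilde p_2\sim\hat p_2$. These imply $\tilde\theta-\theta^*\to0$.

It remains to exclude $\tilde\sigma\to\infty$. In that case (14) gives $t\to\infty$, and we may assume $t/\sigma\to a\in[0,\infty]$. By (14) and (4),
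$$\sigma^2(t/\sigma-1/2)\le L+O(1),\qquad\text{and}\qquad t^2\le2L+O(1)\ \text{ if }a<1. \tag{18}$$

*Case $0\le a<1$.* We show that $1-\tilde p_0\ge(1+\gamma)\tilde p_1$. Maximizing over $\tilde p_1$ then gives $D\le-\hat p_1\log(1+\gamma)$, which contradicts (11) and (17).

If $a>0$, then by (18) the limit $\xi$ in Lemma 4 satisfies $\xi^2\ge a^2(2c-1)$. So $h=2\pi/\xi$ satisfies $ah\le2\pi/\sqrt{2c-1}<d_m$. Hence $T(a,v,h)>\mathcal M_1(a)$ for every $v$, and Lemmas 3 and 4(ii) prove the claim.

If $a=0$, note that $4k\ge3t^2$ eventually. By (5) and (G3), the gaps between adapted nodes near $t$ are below $5/t$, and $\Lambda([t,t+10/t])\ge1/t$. On that interval $1-F(x)\ge1/2$, so $1-\tilde p_0\ge\gamma\phi(t)/t$. Lemma 3 gives $\tilde p_1=O(\rho)=o(\phi(t)/t)$, which proves the claim.

*Case $1\le a\le2$.* By (18), $\liminf k/\sigma^2\ge1.56(a-1/2)$. Apply Lemma 4(i) at the intercept $b$ to bound $\tilde p_0$. Apply it at $b+\sigma^2$, where $t$ becomes $t-\sigma$, to bound $\tilde p_1$ through (3). The two limits $\xi_0$ and $\xi_1$ satisfy
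$$\xi_0^2\ge6.24(a-\tfrac12)-a^2\ge2.12,\qquad\xi_1^2\ge6.24(a-\tfrac12)-(a-1)^2\ge3.12.$$
Since $\lambda\phi(t-\sigma)=\phi(t)$, both bounds are on the scale $\rho$.

By (6) with $q=3/2$, each term involving $\eta(\sigma)$, when present, is at most
$$C\rho\,\sigma\,(2/3)^k\exp\big[\{(a-1)^2/2+1/4+o(1)\}\sigma^2\big].$$
This is $o(\rho)$, because $(a-1)^2/2+1/4\le(a-1/2)/2$ and $1.56\log(3/2)>1/2$.

By Fatou's lemma, $\liminf(1-p_0-p_1)/\rho\ge\mathcal M_2(a)$. Using Lemma 6 if $a<2$, and $\mathcal M_2(2)=\infty$ otherwise, we obtain
$$D\le\tilde p_0+\tilde p_1-1\le-\gamma\rho.$$
By (18), $t^2/2\le\{a^2/(2a-1)+o(1)\}L$, so $\rho\ge\varepsilon^{4/3+o(1)}$. This contradicts (11) and (17).

*Case $a>2$.* Choose $\delta\in(0,1]$ with $2+\delta/2<a$. Apply the inequality $F(x)\le1-x+x^{1+\delta}$ at the intercept $b+\sigma^2$. By (3), Lemma 1 and (6) with $q=3$,
$$\tilde p_1\le\lambda-\lambda_2\big\{1-C3^{-k}e^{\sigma^2}-e^{\delta\sigma^2(2+\delta/2-t/\sigma)}\big\}=\lambda-\{1-o(1)\}\lambda_2.$$
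Here we used $3^{-k}=o(\varepsilon)$ and $\sigma^2\le2L/3+O(1)$. Similarly, (14) gives $\lambda\eta(\sigma)=o(\lambda_2)$.

By (15), eventually $D\le-\lambda_2/5$. Now (11) gives
$$\Delta\le-\lambda_2/5+\hat p_2\log(\lambda_2/\hat p_2)+C\varepsilon^2.$$
Since $\lambda_2/\varepsilon^2\ge e^{\sigma^2}/9\to\infty$, this contradicts (17). Part (a) is proved.

The same argument with $\Phi$ in place of $\nu$, so that every quadrature error is zero, proves $\hat\theta-\theta^*\to0$.

**Part (b) for $1/2<c<c_m$.** Put $d=2\pi/\sqrt{2c-1}$, so that $d>d_m$. By the strict monotonicity in Lemma 5, there are $a\in(0,1)$ and $v$ with $T(a,v,d/a)<\mathcal M_1(a)$.

Let $t_0>0$ solve $a\phi(t_0)/t_0=\varepsilon$, so that $t_0\sim\sqrt{2L}$. Let $z_j$ be the node nearest $t_0$, and take
$$\sigma=t_0/a,\qquad t=z_j-v/\sigma.$$
Since $c>1/2$, (G3) gives $t-t_0=O(1/t_0)$. Thus $\rho/\varepsilon$ is bounded away from zero and infinity, and
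$$\kappa_M=\log\{\rho\,\mathcal M_1(a)/\varepsilon\}$$
is bounded.

Let the true intercept be $b^*+\kappa_M$. This preserves (2) and the limit $c$. At the point just constructed, Lemma 3 gives $\tilde p_1\sim\hat p_1$. Lemma 4(ii) applies with $2\pi/\xi=d/a$, and so
$$D=\rho\{\mathcal M_1(a)-T(a,v,d/a)+o(1)\}.$$
By (12), $\Delta(\tilde\theta)\ge\gamma\varepsilon$. In view of (16), $\tilde\sigma$ has no bounded subsequence.

**Part (c).** Take $\sigma^2=2k/3$ and $\lambda=\hat p_1$. Then $e^{\sigma^2}\le\varepsilon^{-1/3-o(1)}$, so (6) applies at both $b$ and $b+\sigma^2$. From $F(x)\ge1-x$,
$$\tilde p_0\ge1-\lambda+\lambda\eta(\sigma)-C\varepsilon^2,\qquad\lambda-C\lambda_2\le\tilde p_1\le\lambda.$$
Hence $D\ge\lambda\eta(\sigma)-C\lambda_2$.

By (5), $P(|Y_\sigma-\sigma|\le1/k)\to1$. The lower bound in Lemma 1 and Stirling's formula therefore give
$$\eta(\sigma)\ge\gamma\Big(\frac e{4k}\Big)^k\sigma^{2k}e^{-\sigma^2/2}=\gamma\,6^{-k}e^{\sigma^2}.$$
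Since $c\le1/2$, eventually $6^{-k}\ge\varepsilon^{0.9}$. So (12) yields $\Delta(\tilde\theta)\ge\gamma\varepsilon6^{-k}$, which is of larger order than the bound in (16). Therefore $\tilde\sigma\to\infty$. This proves (c) and completes (b). □
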